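# The Minimax Rate of Compositional Learning: Sharp Dependence on Depth and a Transition at $R=L$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganguli and Constantinescu (2026) study regression on the circle over depth-$L$, width-$w$ ReLU networks whose layer variation norms sum to at most $R$. They place the minimax risk between $Lw^2R^2/n$ and $\tilde O(L^2w^2R^2/n)$ and conjecture the smaller rate. We show that for large $L$, every $w\ge2$ and every $n$, the risk is, up to constant factors,

$$R^2\min\Big\{1,\ \frac{Lw^2}{n}\Big(L\log\min\{R/L,w\}+\log n\Big)\Big\}$$

whenever $(Lw)^{26/(L-1)}\le R/L\le w^{O(1)}$. The upper restriction can be dropped if $L\le w^{O(1)}$ or $w=O(1)$. For polynomial widths, the lower restriction only asks that $R$ exceed $L$ by a multiple of $\log L$. This closes the factor-$L$ gap, logarithms included, and disproves the conjecture already at width two. We also determine the rate at small budgets, where it falls to $R^2/n$ just below $R=L$. The same threshold decides whether every kernel method needs exponentially many samples.

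## 1 Introduction

To say how far a learning method is from optimal, one needs to know the optimum. Ganguli and Constantinescu (2026), henceforth GC, propose the minimax risk over a norm-constrained network class $\mathcal C_{L,w,R}$ as the benchmark for compositional targets. Their bounds differ by a factor of $L$ and a logarithm. They expect the lower bound to be the truth, because the bit-extraction networks that attain the VC dimension use large weights. The underlying question is: *how much information can each parameter carry when the layers share one norm budget?*

**Two limits on a parameter's precision.** Layers whose norms sum to $R$ amplify a perturbation by at most the *gain* $\Lambda=(R/L)^L$. They also fold an interval into at most $(w+1)^L$ pieces. We show that each of the $Lw^2$ parameters can carry a number of bits proportional to the logarithm of the smaller quantity. This number is of order $L$ once $R/L$ is a constant above one.

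**Contributions.**

1. **Matching minimax bounds** in the range stated in the abstract (Theorem 5 and Corollary 6). On GC's own example $\mathcal C_{L,2,6L}$, the risk is of order $(L^4+L^3\log n)/n$ for $n\ge L^2$.
2. **The rate at small gain.** It is $R^2/n+\Lambda^{2/5}(R^2/n)^{4/5}$, capped at $R^2$. In particular, GC's lower bound cannot hold for all $R$.
3. **Two-sided bounds for the best kernel** (Theorem 8). Its sample complexity is exponential in depth when $R/L$ is a constant above one, and is bounded independently of depth when $R\le L$.

**What is new.** Passing $d$ coordinates unchanged through a layer costs $d$ in this norm, so a budget near $L$ pays for only one channel. We store order $Lw^2$ numbers in a small deformation of that channel, at constant total multiplicative cost. A sawtooth then turns the stored numbers into distinguishable frequencies. No bit extraction is needed.

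**Roadmap.** Section 2 reviews earlier work and Section 3 introduces the class and three tools. Sections 4 and 5 treat the minimax rate and kernels. Section 6 lists the parameter ranges that remain open. The supplement contains the full proof of Theorem 5.

## 2 Related Work

**Function spaces of networks.** The norm is that of Parhi and Nowak (2022). Nakhleh and Nowak (2026) show that univariate path-norm balls of any depth lie in a fixed multiple of the shallow ball. Lemma 4 is the counterpart for layers with skip connections. That small norm forces most layers to be nearly low-dimensional is familiar from the bottleneck theory of Jacot (2023).

**Capacity.** Bartlett et al. (2019) give nearly tight VC bounds. For entries bounded by $B\ge1$ and $w,L\ge60$, Ou and Bölcskei (2024) show that the metric entropy is of order $Lw^2\log((w+1)^LB^L/\epsilon)$. They and Nagler (2026) also prove optimal approximation theorems with bounded entries. Storing $w^2$ values in two layers goes back to Shen, Yang and Zhang (2019) and Daubechies et al. (2022). We need a version with controlled norm.

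**Minimax rates.** Combined with standard packings, those approximation theorems give lower bounds of order $L^2w^2\log w\cdot R^2/n$ once the budget pays for dense layers, that is, for $R\ge L\,\mathrm{poly}(w)$. We recall a 2026 preprint making this deduction for $\mathcal C_{L,w,R}$ at radii of order $Lw^2$ or more, but cannot supply a verified reference. We therefore do not claim quadratic depth dependence at such radii as new. Our results reach the threshold $R\approx L$, identify the dependence on $R$, and match up to constants. The exponent $4/5$ is classical for second-order bounded variation (Mammen and van de Geer 1997).

**Separations.** The sawtooth is due to Telgarsky (2016). Our kernel lower bound uses the standard dimension argument (Kamath, Montasser and Srebro 2020; Hsu 2025).

## 3 Setup

Parameterize the circle by $z=\theta/\pi\in[0,2]$, and put $\|f\|^2=\frac12\int_0^2f^2$ and $t_+=\max\{t,0\}$. Throughout, $L,w\ge2$.

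**The architecture class.** A *layer* is a map $s:\mathbb R^d\to\mathbb R^{d'}$, with $d,d'\le w$, of the form

$$s(x)=\sum_{k=1}^w v_k(a_k\cdot x-b_k)_++Bx+b_0 .$$

Its Parhi–Nowak norm is

$$\|s\|_{\rm var}=\sum_k\|v_k\|_1\|a_k\|_2+\|s(0)\|_1+\sum_{j=1}^d\|s(e_j)-s(0)\|_1 .$$

**Definition 1.** The class $\mathcal C_{L,w,R}$ consists of the functions $f=s_L\circ\dots\circ s_1:[0,2]\to\mathbb R$ with $\sum_\ell\|s_\ell\|_{\rm var}\le R$ and $\|f\|_\infty\le R$.

GC display the scalar case of the norm but count $O(Lw^2)$ parameters, which corresponds to the vector-valued layers used here. Remark 7 covers scalar layers. All functions in our lower bounds satisfy $f(0)=f(2)$, so they are continuous on the circle.

**The statistical model.** We observe $n$ independent pairs $(z_i,y_i)$, with $z_i$ uniform and $y_i=f(z_i)+\xi_i$. The noise $\xi_i\sim N(0,\sigma^2)$ is independent of $z_i$. As in GC, $\sigma\asymp R$. Implicit constants depend only on the bounds for $\sigma/R$, unless stated otherwise. Define

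$$\mathcal R_n^\star=\inf_{\hat f}\sup_{f\in\mathcal C_{L,w,R}}\mathbb E\|\hat f-f\|^2,\qquad \mathcal D=\frac{n\mathcal R_n^\star}{R^2},$$

and

$$W=Lw^2,\quad U=Lw,\quad \Lambda=(R/L)^L,\quad K=\Big(\frac{n\Lambda^2}{R^2}\Big)^{1/5},\quad \bar w=\min\{Lw,2^w\}.$$

Thus $\Lambda=RK^{5/2}/\sqrt n$.

**From sums to products.** Define the *price* of a layer as

$$\kappa(s)=2\sum_k\|v_k\|_1\|a_k\|_1+\sum_{i,j}|B_{ij}|.$$

The price of a network is the product of its layer prices. Translating the input or output of a layer leaves its price unchanged. Scaling either by $t>0$ multiplies the price by $t$.

**Lemma 2 (Balancing).** Suppose $f(0)=0$, $\|f\|_\infty\le R$, and $f$ is computed by at most $L$ layers at price at most $\Lambda$. Then $f\in\mathcal C_{L,w,R}$.

*Proof.* We may assume $f\ne0$. Pad to depth $L$ with scalar identity layers, each of price one. Let $\rho\le R/L$ be the geometric mean of the prices. Let $h_\ell$ be the state after $\ell$ layers at input $0$, so $h_0=h_L=0$. Put $t_0=1$ and $t_\ell=t_{\ell-1}\rho/\kappa(s_\ell)$, so $t_L=1$. The layers

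$$y\mapsto t_\ell\big(s_\ell(h_{\ell-1}+y/t_{\ell-1})-h_\ell\big)$$

compose to $f$, vanish at $0$, and have price $\rho$. Any layer vanishing at $0$ satisfies $\|s\|_{\rm var}\le\kappa(s)$. ∎

**The sawtooth.** Let

$$\Delta(t)=\operatorname{dist}(t,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos\pi jt}{j^2}.\tag{1}$$

**Lemma 3 (Price of a sawtooth).** Let $h$ be an integer and let $2\le m\le\max\{\sqrt{w+1},(w+1)/2\}^h$. Then $t\mapsto\Delta(mt)$ on $[0,1]$ is computed by at most $h$ scalar layers at price at most $\min\{(2m)^4,4^h(2m)^2\}$.

*Proof.* For an integer $2\le k\le w$ and $t\in[0,1]$,

$$\Delta(kt)=kt+2k\sum_{i=1}^{k-1}(-1)^i(t-i/k)_+ .$$

This layer has price at most $4k^2\le k^4$. Also $\Delta(k\Delta(t))=\Delta(kt)$ for all real $t$.

The largest power of two $k_0\le w$ satisfies $k_0^2\ge2k_0\ge w+1$. Hence the power of two $m'\in[m,2m)$ is at most $k_0^h$, and is a product of at most $h$ integers in $[2,w]$. Compose the corresponding layers and scale the input by $m/m'$. ∎

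**Curvature.** Let $u$ be continuous and piecewise linear on $\mathbb R$, with finitely many knots and constant tails. Write $V(u)$ for the sum of its absolute slope jumps. We extend functions on $[0,2]$ by constants.

**Lemma 4 (The gain bounds curvature).** Each layer is $\|s\|_{\rm var}$-Lipschitz in $\ell^1$. Each $f\in\mathcal C_{L,w,R}$ satisfies $V(f)\le2\Lambda$ and $|f'|\le\Lambda$, and has at most $(w+1)^L$ affine pieces on $[0,2]$.

*Proof.* The slope jumps of $u$ sum to zero, so $V(u)$ is twice the total downward jump. At a point where $\max\{u,v\}=u$, the nonnegative function $\max\{u,v\}-u$ has a minimum. The slope jump of $\max\{u,v\}$ there is therefore at least that of $u$. The same holds for $v$, and so

$$V(\max\{u,v\})\le V(u)+V(v).$$

Choose $\theta_{kj}\in[0,1]$ with $(a_{kj}-b_k)_+-(-b_k)_+=\theta_{kj}a_{kj}$. Then

$$s(x)=\sum_kv_k\max\Big\{\sum_j(1-\theta_{kj})a_{kj}x_j-b_k,\ -\sum_j\theta_{kj}a_{kj}x_j\Big\}+\sum_j\big(s(e_j)-s(0)\big)x_j+b_0 .$$

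This gives the Lipschitz bound, which is due to Parhi and Nowak. For any curve $\gamma$ with coordinates as above, it also gives

$$\sum_iV\big((s\circ\gamma)_i\big)\le\|s\|_{\rm var}\sum_jV(\gamma_j).$$

Start from $\gamma(z)=\min\{z_+,2\}$, for which $V=2$. The AM–GM inequality yields $V(f)\le2\prod_\ell\|s_\ell\|_{\rm var}\le2\Lambda$, and $|f'|\le V(f)/2$. Finally, a layer splits each affine piece into at most $w+1$ pieces. ∎

## 4 The Minimax Rate

**Theorem 5 (Minimax rate).** Let $L,w\ge2$, $R>0$ and $n\ge1$.

(a) In all cases,

$$\min\{n,\,1+K,\,w^2\}\ \lesssim\ \mathcal D\ \lesssim\ \min\big\{n,\ 1+K,\ W\log(2+K),\ W\log(\bar w^Ln)\big\}.$$

(b) If $L\ge400$ and $K\ge(Lw)^{10}$, then

$$\mathcal D\ \gtrsim\ \min\big\{n,\ W\log K,\ W\log(w^Ln)\big\}.$$

*Proof outline.* The zero estimator gives $\mathcal D\le n$. The other three upper bounds come from covering the class through its curvature, its rounded parameters, and its values on a grid (Supplement A).

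For the lower bounds (Supplement B), two layers store order $w^2$ independent bumps at the price that Lemma 4 dictates, which proves (a). Small copies of this construction compose to a near-identity warp with order $W$ free coefficients. The warp sets either the local frequency of a sawtooth or the position of a narrow pulse. These two choices give the terms $L\log w$ and $\log n$ in (b).

**Corollary 6 (Matching bounds).** Put $H=L\log\min\{R/L,w\}$.

(i) If $K\le w^2$, then

$$\mathcal R_n^\star\asymp\min\Big\{R^2,\ \frac{R^2}n+\Lambda^{2/5}\Big(\frac{R^2}{n}\Big)^{4/5}\Big\}.$$

(ii) Fix $b\ge1$. Suppose $L\ge400$, $R/L\ge(Lw)^{26/(L-1)}$ and $\min\{R/L,Lw,2^w\}\le w^b$. Then for every $n$, with constants also depending on $b$,

$$\mathcal R_n^\star\asymp R^2\min\Big\{1,\ \frac{Lw^2(H+\log n)}n\Big\}.$$

(iii) For all $L,w\ge2$, $n\ge1$ and $R\ge2L$, the upper bound of Theorem 5 is tight within a factor $O(\log^2(Lwn))$.

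*Proof.* Part (i) is immediate from Theorem 5(a).

For (ii), we have $\Lambda/R=(R/L)^{L-1}/L\ge U^{25}$. Hence $K\ge U^{10}$ and $\log K\asymp L\log(R/L)+\log n$. The last hypothesis gives $L\log\min\{R/L,\bar w\}\le bH$. The upper bound therefore matches Theorem 5(b).

For (iii), there are three cases.

- If $L<400$, the bounds in (a) differ by $O(\log(wn))$.
- If (b) applies, the loss is $O(\log\bar w/\log w)$.
- Otherwise $2^{L-1}/L\le K^{5/2}<U^{25}$, so $L\lesssim\log U$. The bounds in (a) then differ by $O(L\log U)=O(\log^2U)$. ∎

For large $L$, with $w$ and $n$ at most polynomial in $L$, the corollary reads as follows. Here $C$ and the implicit constants may depend on the polynomial bounds.

| Budget | Order of $n\mathcal R_n^\star/R^2$, capped at $n$ |
|---|---|
| $R\le L-\log n$ | $1$ |
| $R=L+t$, with $C\log L\le t\le L$ | $Lw^2t$ |
| $2L\le R\le Lw$ | $L^2w^2\log(R/L)$ |
| $R\ge Lw$, with $L\le w^{O(1)}$ or $w=O(1)$ | $L^2w^2\log w$ |

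The first row holds because $(R/L)^{L-1}\le n^{-1/2}$ there, so $K\le1$.

**Remark 7 (Comparison with GC).** Part (ii) applies to $\mathcal C_{L,2,6L}$ for $L\ge400$. It gives $\mathcal D\asymp L^2+L\log n$ for $n\ge L^2$, whereas the conjecture predicts $\mathcal D\asymp L$.

In the other direction, the first row of the table shows that their lower bound needs a hypothesis on $R$. Its proof treats local bi-Lipschitz constants of the parameterization as absolute constants. We use none of their results.

If all layers are required to be scalar, our proofs give the upper bound in Theorem 5(a), Theorem 5(b) and Corollary 6(ii) with $Lw$ in place of $W=Lw^2$. The conjecture fails under that reading too.

## 5 Exponential Sub-Optimality of Every Kernel

A *kernel method* fixes a kernel $\Theta$, with sections in $L^2$, before seeing the data. It returns an element of the span of $\Theta(\cdot,z_1),\dots,\Theta(\cdot,z_n)$. This includes neural tangent kernel regression with any data-dependent ridge parameter. Let $n_{\rm ker}(\epsilon)$ be the least $n\geq1$ at which some kernel method has risk at most $\epsilon^2R^2$ throughout $\mathcal C_{L,w,R}$.

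**Theorem 8 (The best kernel).** Let $Q=\min\{\sqrt{\Lambda/R},(w+1)^L\}$ and $0<\epsilon\le1/5$. Then

$$\max\{Q^{1/2},\,2^{-L}Q\}\ \lesssim\ n_{\rm ker}(\epsilon)\ \lesssim\ \epsilon^{-4}(1+Q).$$

*Proof. Step 1: many frequencies lie in the class.* Put $m=\lfloor\frac18\max\{Q^{1/2},2^{-L}Q\}\rfloor$. We may assume $m\ge1$. For $m<k\le2m$, Lemma 3 computes $f_k(z)=R\Delta(kz)$ within $L$ layers at price at most $RQ^2\le\Lambda$. By Lemma 2, each $f_k$ is in the class.

*Step 2: a small span misses most of them.* Let $\Pi$ project onto the span of the orthonormal functions $\chi_k=\sqrt2\cos\pi kz$, $m<k\le2m$. By (1), $\Pi f_k=-\sqrt8R\chi_k/\pi^2$.

Given the design, $\Pi\hat f$ lies in a subspace $E$ of dimension at most $n$ that does not depend on $k$. Since $\sum_k\operatorname{dist}(\chi_k,E)^2\ge m-n$, the average risk is at least $8\pi^{-4}R^2(1-n/m)$. This exceeds $R^2/25$ when $n\le m/2$.

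*Step 3: the upper bound.* Take $q$ equal bins. Let $\Theta(z,z')$ equal $q$ when $z,z'$ share a bin and $0$ otherwise. The estimator $\frac1n\sum_iy_i\Theta(\cdot,z_i)$ has integrated variance $O(qR^2/n)$, and its mean is the binwise average of $f$.

Integration by parts gives $\int f'^2\le RV(f)\le2R\Lambda$. By Poincaré's inequality, the squared bias is $O(R\Lambda/q^2)$. It is also $O(R^2(w+1)^L/q)$, because $|f|\le R$ and $f$ has total variation at most $2R(w+1)^L$. Choose $q\asymp(1+Q)/\epsilon^2$ and $n\asymp q/\epsilon^2$. ∎

Fix $\epsilon$. Under the hypotheses of Corollary 6(ii), $O(WH)$ samples suffice for the optimal estimator, while every kernel needs $\gtrsim e^{cH}$. For $R\le L$ we have $Q\le1$, and a bounded number of samples suffices for a kernel. These are statements about the whole class. They are distinct from GC's $4^L$ claim, which concerns one kernel and one target.

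## 6 Discussion

In Corollary 6(ii), each parameter contributes $H+\log n$ to the effective dimension. The first term measures the precision that the remaining layers can expose. The second comes from locating narrow pulses, and it dominates only when $n$ is exponential in $H$.

**Limitations.** Three ranges are not settled up to constants.

1. In the window $w^2<K<(Lw)^{10}$, the bounds may differ by $O(L\log(Lw))$. For fixed $n,w,L$, this window spans a factor $(Lw)^{O(1/L)}$ in $R$.
2. When the last hypothesis of Corollary 6(ii) fails, a factor of at most $O(\log\bar w/\log w)$ remains. The known VC bounds have the same discrepancy.
3. For $L<400$ and $K>w^2$, a factor $O(\log(wn))$ remains.

The numerical constants are not optimized. The minimax estimators search finite covers and are not claimed to be efficient.

## 7 Conclusion

The layer-sum budget acts through the gain $(R/L)^L$. For polynomial widths and sample sizes, the class is statistically one-dimensional just below $R=L$. At any constant ratio $R/L>1$, its effective dimension is of order $\min\{n,L^2w^2\}$, and every kernel needs exponentially many samples.

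# Supplementary Material

## A The Upper Bound in Theorem 5

**Step U1 (From covers to risk).** Suppose $\mathcal N$ functions approximate every member of the class within $\delta$ in $L^2$, up to an additive constant. We claim that

$$\mathcal D\lesssim1+n\delta^2/R^2+\log\mathcal N.\tag{2}$$

The case $n=1$ is trivial. Otherwise, center the $\mathcal N$ functions. Add to each the average response on the first half of the sample, and clip to $[-R,R]$. The resulting set $G$ satisfies $\mathbb E\min_{g\in G}\|g-f\|^2\lesssim\delta^2+R^2/n$.

Condition on $G$, and let $\hat g$ be least squares over $G$ on the remaining $n'\asymp n$ observations. Put $Z_i(g)=(y_i-g(z_i))^2-\xi_i^2$. Since $|g-f|\le2R$ and $\sigma\asymp R$,

$$\mathbb Ee^{-Z_i(g)/4\sigma^2}=\mathbb Ee^{-(g-f)^2(z_i)/8\sigma^2}\le e^{-c\|g-f\|^2/R^2}.$$

Therefore

$$\mathbb E\sum_{g\in G}\exp\Big(\frac{cn'\|g-f\|^2}{R^2}-\frac{\sum_iZ_i(g)}{4\sigma^2}\Big)\le\mathcal N.$$

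Keep the term $g=\hat g$, apply Jensen's inequality, and use that $\hat g$ minimizes $\sum_iZ_i$. This gives

$$\frac{cn'}{R^2}\mathbb E\|\hat g-f\|^2\le\log\mathcal N+\frac{n'}{4\sigma^2}\min_{g\in G}\|g-f\|^2,$$

which proves (2).

**Step U2 (Curvature).** We use a classical entropy bound (Birman and Solomyak 1967; see Mammen and van de Geer 1997). The absolutely continuous functions on $[0,2]$ with $|g|\le1$ and $\mathrm{TV}(g')\le1$ have an $L^2$ $t$-cover of logarithmic size $O(t^{-1/2})$, for every $t>0$.

By Lemma 4, this applies to $(f-f(0))/2\Lambda$. Hence $\log\mathcal N\lesssim\sqrt{\Lambda/\delta}$. Taking $\delta=R\sqrt{K/n}$ in (2) gives $\mathcal D\lesssim1+K$.

**Step U3 (Rounded parameters).** We show $\mathcal D\lesssim W\log(2+K)$. By Step U2 we may assume $K\ge W$.

Take a nonconstant $f$ in the class. Let $h_\ell$ be its states at input $0$, and put $\lambda_\ell=\prod_{i\le\ell}\|s_i\|_{\rm var}$. Replace $s_\ell$ by

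$$y\mapsto\big(s_\ell(h_{\ell-1}+\lambda_{\ell-1}y)-h_\ell\big)/\lambda_\ell,$$

and multiply the last layer by $\lambda_L/\Lambda\le1$. The new layers compose to $(f-f(0))/\Lambda$. Each vanishes at $0$, is $1$-Lipschitz in $\ell^1$, and satisfies $\sum_k\|v_k\|_1\|a_k\|_2\le1$. All states have $\ell^1$ norm at most $2$.

Drop constant units and write each layer as

$$\sum_kv_k\big[(a_k\cdot y-b_k)_+-(-b_k)_+\big]+By,\qquad\|a_k\|_2=1.$$

Then $\|v_k\|_1\le1$, and evaluation at $e_j$ gives $|B_{ij}|\le2$. Clipping $b_k$ to $[-3,3]$ does not change the layer on the ball $\|y\|_1\le3$. After padding with zeros, we have $O(W)$ parameters in $[-3,3]$.

Rounding them to mesh $\zeta\le1$ changes each layer on this ball by at most $Cw^2\zeta$ in $\ell^1$. Take $\zeta=K^{-5/2}/(CW)$. Because the exact layers are $1$-Lipschitz, induction bounds the error after $\ell$ layers by $\ell Cw^2\zeta\le K^{-5/2}\le1$. In particular, the rounded states stay in the ball.

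We obtain a cover with $\delta=\Lambda K^{-5/2}=R/\sqrt n$ and $\log\mathcal N\lesssim W\log(WK)\lesssim W\log K$. Apply (2).

**Step U4 (Values on a grid).** We show $\mathcal D\lesssim W\log(\bar w^Ln)$ without using the norm constraint. The counting follows the method of Vitushkin and Warren (see Warren 1968).

Divide outputs by $R$. Index all networks of the architecture by $\vartheta\in\mathbb R^p$, where $p=O(W)$. Put $m=n(w+1)^L$ and

$$F(\vartheta)=\big(f_\vartheta(2i/m)\big)_{i=0}^m .$$

Suppose two networks bounded by $1$ differ by at most $1/n$ at each grid point. By Lemma 4, at most a fraction $2/n$ of the grid intervals contain an interior knot of either. Their squared $L^2$ distance is thus at most $n^{-2}+8/n\le9/n$.

Cut coordinate $i$ of $\mathbb R^{m+1}$ at the levels $t_i+k/n$, $|k|\le n$, where $t_i\in(0,1/n)$. This divides $\mathbb R^{m+1}$ into closed boxes, some unbounded. Choosing one class member per box, where one exists, gives a cover with $\delta=3R/\sqrt n$ in the original scale. It remains to count the boxes met by $F$.

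*Reduction to $p$ inputs.* The map $F$ is locally Lipschitz, so the projection of its image to any $p+1$ coordinates has measure zero. Choose the $t_i$ so that no $F(\vartheta)$ lies on cuts in $p+1$ coordinates.

For each box met by $F$, choose a face $E$ of least dimension that is met, allowing the box itself. Its affine hull $A$ fixes at most $p$ coordinates at cut levels. By minimality, $F$ misses the relative boundary of $E$. Thus $F^{-1}(E)$ is nonempty, open and closed in $F^{-1}(A)$, and contains a connected component of that set.

Distinct faces with the same hull give distinct components, and each chosen face belongs to at most $2^p$ boxes. The number of boxes met is therefore at most

$$2^p\big(1+3n(m+1)\big)^p\max_A\beta(A),\tag{3}$$

where $\beta(A)$ is the number of components of $F^{-1}(A)$.

*Counting components.* For $s$ real polynomials of degree at most $d$ in $p$ variables, the sets on which all their signs in $\{-,0,+\}$ are prescribed have, in total, at most

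$$\sum_{j\le p}\binom sj4^jd(2d-1)^{p-1}\le(10sd)^p\tag{4}$$

connected components (Basu, Pollack and Roy 2005).

The condition $F(\vartheta)\in A$ involves at most $p$ inputs. Once the activation signs of the earlier layers at those inputs are fixed, the at most $pw$ preactivations of the next layer are polynomials of degree at most $2L$. Applying (4) layer by layer, as in Bartlett et al. (2019), gives at most $(20pwL)^{pL}$ activation patterns. The part of $F^{-1}(A)$ with a given pattern is defined by a sign condition on at most $p(U+1)$ polynomials of degree at most $2L$. Another use of (4) gives $\log\beta(A)\lesssim pL\log U$.

Alternatively, as in Goldberg and Jerrum (1995), list the preactivation and output polynomials for all $2^U$ on/off patterns at each input, subtracting the cut level from the outputs. There are at most $p(U+1)2^U$ of them, and $F^{-1}(A)$ is a union of their sign sets. Then (4) gives $\log\beta(A)\lesssim pLw$.

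Together, $\log\beta(A)\lesssim WL\log\bar w$. Since $\bar w\ge w+1$, the logarithm of (3) is $O(W\log(\bar w^Ln))$. Apply (2). ∎

## B The Lower Bounds in Theorem 5

**Step L1 (Testing).** The constants $0$ and $R/\sqrt n$ belong to the class, and their sample laws have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal D\gtrsim1$.

For integers $J\ge1$ and $M\ge2$, put

$$\varepsilon^2=\min\{R^2,\sigma^2/16\}\,\min\{1,J\log M/n\}.$$

Suppose the class contains functions $f_\nu$, $\nu\in\{1,\dots,M\}^J$, with

$$\|f_\nu\|^2\le2\varepsilon^2,\qquad\|f_\nu-f_{\nu'}\|^2\ge\frac{\varepsilon^2d_H(\nu,\nu')}{50J},\tag{5}$$

where $d_H$ is Hamming distance. We claim that

$$\mathcal D\gtrsim\min\{n,J\log M\}.\tag{6}$$

By the two-point bound we may assume $J\log M\ge16\log2$. A Hamming ball of radius $J/8$ has at most $2^{0.55J}M^{J/8}\le M^{3J/4}$ points. Greedy selection gives a code $\mathcal Z$ with $|\mathcal Z|\ge M^{J/4}$ and distances at least $J/8$.

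Each sample law has divergence at most $n\varepsilon^2/\sigma^2\le\frac14\log|\mathcal Z|$ from the law under $f=0$. This bounds the mutual information, so Fano's inequality gives testing error at least $1/2$. Squared separations are at least $\varepsilon^2/400$. Hence $\mathcal R_n^\star\gtrsim\varepsilon^2$, which is (6).

**Step L2 (Two-layer storage).** Fix an integer $r\ge1$. Call a cell $[j,j+1]$ *active* if $\lfloor j/r\rfloor$ is even, and call $[j+\frac14,j+\frac34]$ its *core*. To each active cell assign

$$p_j(x)=\alpha_j+\beta_j(x-j-\tfrac12),\qquad0\le\alpha_j\le\tfrac1{16},\quad0\le\beta_j\le\tfrac1{16r}.\tag{7}$$

**Lemma 9.** There is a function $\psi=s_2\circ s_1$ on $\mathbb R$ such that:

- $\psi=p_j$ on the core of each of the $r^2$ active cells in $[0,2r^2]$;
- $\psi$ vanishes at the integers and outside $[0,2r^2]$, with $|\psi|\le1/8$ and $|\psi'|\le2$;
- each layer has at most $4r$ units, and the intermediate dimension is $r+1$;
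- $\kappa(s_1)\le15r$ and $\kappa(s_2)\le12r$.

For $r=1$, the function $\psi$ has at most $11$ knots.

*Proof.* Let $u(x)=r\Delta(x/r)$ on $[0,2r^2]$, and $u=0$ elsewhere. For $0\le k<r$, let $g_k=p_{2ir+k}$ on $[2ir,(2i+1)r]$, $0\le i<r$. Interpolate linearly between these intervals and extend by constants. Then $|g_k|\le1/8$ and $|g_k'|\le1/(4r)$.

The map $s_1=(u,g_0,\dots,g_{r-1})$ is a constant plus $\sum_{i=0}^{2r}v_i(x-ir)_+$, with $\|v_i\|_1\le2+\frac12$. Hence $\kappa(s_1)\le5(2r+1)\le15r$.

Define

$$T(t,g)=(t-\tfrac18)_+-(t-\tfrac18-g)_+-(t-\tfrac78+g)_++(t-\tfrac78)_+ .$$

For $|g|\le1/8$, this function vanishes for $t\notin(0,1)$ and equals $g$ for $t\in[\frac14,\frac34]$. It is bounded by $|g|$ in absolute value and is $1$-Lipschitz in each variable. Put $s_2(u,g)=\sum_{k<r}T(u-k,g_k)$, which has $4r$ units and price $12r$.

On any cell, at most one summand is nonzero. At integer $x$, the value $u(x)$ is an integer, so all summands vanish. On the active cell $j=2ir+k$ we have $u(x)-k=x-j$. These facts give the stated properties. For $r=1$, there are at most three integer knots and four further knots in each of the two cells. ∎

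**Step L3 (The lower bound in part (a)).** Let $r=\lfloor\min\{w/4,\sqrt{K/19}\}\rfloor$. If $r=0$, the claim follows from $\mathcal D\gtrsim1$. Otherwise take $J=r^2$, $M=2$, $\alpha_j=(\nu_j-1)/16$ and $\beta_j=0$, with $\nu$ indexed by the active cells. Set

$$f_\nu(z)=8\varepsilon\,\psi(r^2z).$$

Then $f_\nu(0)=0$ and $|f_\nu|\le\varepsilon\le R$. The price is at most

$$1440\,\varepsilon J^2\le1440\,RJ^{5/2}/\sqrt n\le RK^{5/2}/\sqrt n=\Lambda,$$

so Lemma 2 applies. Each core has probability $1/(4J)$, and changing its symbol changes $f_\nu$ there by $\varepsilon/2$. Thus (5) holds, and (6) gives $\mathcal D\gtrsim\min\{n,K,w^2\}$. Together with $\mathcal D\gtrsim1$, this proves (a).

**Step L4 (A warp of constant price).** From now on $L\ge400$. Put

$$(r,q)=\begin{cases}(\lfloor w/4\rfloor,\lfloor L/4\rfloor),&w\ge4,\\ (1,\lfloor U/44\rfloor),&w\in\{2,3\},\end{cases}\qquad J=qr^2,\qquad N=2J.$$

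Then $J\asymp W$, $N\le W/32$ and $r\le w/2$. The interval $[0,N]$ contains $J$ active cells.

**Lemma 10.** For every assignment (7) on $[0,N]$, there is a piecewise linear $\phi$ that fixes the integers, has slopes in $[\frac12,2]$, and equals $x+U^{-2}p_j(x)$ on each active core. It is computed by at most $L/2$ layers at price at most $6$.

*Proof.* Split $[0,N]$ into $q$ intervals of length $2r^2$. Let $\psi_1,\dots,\psi_q$ be the translated functions of Lemma 9 for these intervals, and put $\phi(x)=x+U^{-2}\sum_i\psi_i(x)$. Only the last sentence of the lemma needs proof.

Suppose $w\ge4$. The map $x\mapsto x+U^{-2}\psi_i(x)$ sends its own interval onto itself and is the identity elsewhere. Hence $\phi$ is the composition of these $q$ maps. Writing $\psi_i=s_2\circ s_1$, compute the $i$th map by the two layers

$$x\mapsto\big(x,\,s_1(x)/U\big),\qquad(x,y)\mapsto x+U^{-2}s_2(Uy).$$

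They have at most $4r\le w$ units and intermediate dimension $r+2\le w$. Their prices are at most $1+15r/U$ and $1+12r/U$. The total price is at most $e^{27qr/U}\le e^{27/16}<6$.

Suppose $w\in\{2,3\}$. Then $\phi(x)=x+\sum_kc_k(x-x_k)_+$, with at most $11q\le U/4$ knots, listed in increasing order, and $|c_k|\le4U^{-2}$. Let $\phi_i$ retain the first $iw$ terms of the sum. The function $\phi_{i-1}$ is increasing and has constant slope $\lambda\ge1/2$ after its last knot. For each later knot,

$$(x-x_k)_+=\lambda^{-1}\big(\phi_{i-1}(x)-\phi_{i-1}(x_k)\big)_+ .$$

So $\phi_i$ is obtained from $\phi_{i-1}$ by one scalar layer: the identity plus at most $w$ units, with coefficients of size at most $8U^{-2}$. This uses at most $\lceil L/4\rceil$ layers, at total price at most $e^{4/U}<6$. ∎

The second construction works for every $w\ge2$ and gives $J\asymp Lw$. This is the scalar version used in Remark 7. In that case Steps U3 and U4 have $O(Lw)$ parameters.

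**Step L5 (The alphabet).** Assume $K\ge U^{10}$ and put

$$M=\big\lfloor\min\{K,\max\{w^L,n\}\}^{1/20}\big\rfloor .$$

Then $M\ge2$ and $\log M\asymp\min\{\log K,\log(w^Ln)\}$. By (6), part (b) follows once we construct a family in the class satisfying (5).

We use three estimates:

$$U^5\le w^{L/8},\qquad\varepsilon^2\le\frac{R^2U^2M}{64n},\qquad\frac{M^5U^{22}R}{\sqrt n}\le\Lambda.\tag{8}$$

The first follows from $L^5\le2^{L/8-5}$ for $L\ge400$. The second follows from $J\le U^2/64$. The third holds because $M^5U^{22}\le K^{1/4+11/5}\le K^{5/2}$.

Write $x=Nz/2$, and apply Lemma 3 to $\phi(x)/N\in[0,1]$ with $h=\lfloor L/2\rfloor-1$. Since $h/2\ge L/20+L/8$, we obtain:

> $(\ast)$ If $2\le\omega N\le w^{L/20+L/8}$, then $z\mapsto\Delta(\omega\phi(x))$ is computed by at most $L-1$ layers at price at most $3(2\omega N)^4$.

The factor $3$ is the product of the input scaling $N/2$, the warp price $6$, and the scaling $1/N$.

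**Step L6 (Frequency modulation, for $n\le w^L$).** Take $\alpha_j=0$, $\beta_j=\nu_j/(16rM)$ and $\omega=64rMU^2$. Set

$$f_\nu(z)=\varepsilon\,\Delta(\omega\phi(x)).$$

Here $M\le w^{L/20}$ and $\omega N\le MU^5$, so $(\ast)$ applies. By (8), the price is at most $48M^4U^{20}\varepsilon\le\Lambda$. Also $f_\nu(0)=0$ and $|f_\nu|\le\varepsilon\le R$. Lemma 2 places $f_\nu$ in the class.

On the core of active cell $j$, the phase $\omega\phi$ has slope $\omega+4\nu_j$. The sawtooth therefore completes exactly $\omega/4+\nu_j$ periods there, which is an integer.

Suppose $\nu_j<\nu_j'$. By (1), the Fourier series of $f_{\nu'}$ on this core has no component at the fundamental frequency of $f_\nu$, whatever the phases. The mean square of $f_\nu-f_{\nu'}$ on the core is thus at least $8\varepsilon^2/\pi^4$. Each core has probability $1/(4J)$, and $2/\pi^4>1/50$. This proves (5).

**Step L7 (Position modulation, for $n>w^L$).** Take $\alpha_j=\nu_j/(16M)$ and $\beta_j=0$. Put $\tau=1/(32MU^2)$ and $A=\varepsilon/\sqrt\tau$, and set

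$$f_\nu(z)=A\Big(1-\frac{1-\Delta(2\phi(x))}{2\tau}\Big)_+=A\Big(1-\frac{\operatorname{dist}(\phi(x),\mathbb Z+\frac12)}{\tau}\Big)_+ .$$

By (8), $A\le RMU^2/\sqrt n$. This is at most $R$, since $M^2\le n^{1/10}$ and $U^4\le w^{L/10}\le n^{1/10}$. Also $f_\nu(0)=0$.

Use $(\ast)$ with $\omega=2$, followed by one layer of price $A/\tau$. The total price is at most

$$3(4N)^4A/\tau\le96M^2U^{12}R/\sqrt n\le\Lambda.$$

Lemma 2 places $f_\nu$ in the class.

The warp maps each cell onto itself with slope at least $1/2$. Hence the integral of $f_\nu^2$ over any cell, in the variable $x$, is at most $2\cdot\frac23A^2\tau=\frac43\varepsilon^2$. It follows that $\|f_\nu\|^2\le2\varepsilon^2$.

On an active core, $\phi(x)=x+2\tau\nu_j$. There $f_\nu$ is a tent of height $A$ and half-width $\tau$, centered at $j+\frac12-2\tau\nu_j$. The tent lies inside the core because $(2M+1)\tau<1/4$. Different symbols give tents whose supports have disjoint interiors. Each differing symbol therefore adds at least $\frac43\varepsilon^2/N=2\varepsilon^2/(3J)$ to the squared distance. This proves (5) and completes the proof of Theorem 5. ∎
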